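\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{gittins}{Gittins optimality theorem}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TG}{T_{\mathrm{Gittins}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_\Delta}

\title{The shifted empirical Gittins policy in the M/G/1 queue:\\ a short proof by a change of holding costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gast, Gaujal and Obrecht schedule an M/G/1 queue by rounding $n$ sampled job sizes up to a grid and using the Gittins index of the rounded sample. We give a short proof that this policy is asymptotically optimal for the mean response time. The learned index is the \emph{exact} Gittins index of the true queue for a holding cost that is almost constant, so the optimality theorem for Gittins indices applies to it directly. The proof never compares the learned index with the true one and needs no robustness theorem. It uses no smoothness of the density and no relation between the mesh and $n$.
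\end{abstract}

\section{Introduction}

We study how to keep the mean response time of a preemptive M/G/1 queue small when
\begin{itemize}
\item the scheduler learns the size of a job only when the job ends,
\item all it knows about the size distribution is a sample of $n$ independent sizes.
\end{itemize}
If the distribution were known, the Gittins policy would be optimal \cite{SH}. Two analyses of its sample-based versions are closest to ours.
\begin{itemize}
\item Gast, Gaujal and Obrecht \cite{GGO} introduce the \emph{shifted empirical} index, which is our subject. They estimate the effect on the index of rounding and then of sampling. They convert these estimates into a performance bound through a robustness theorem for approximate indices (\cite[Theorem 16.5]{Thesis}, see also \cite[Theorem 5.9]{SvK}). A comparison of schedules over a busy period then deals with unrestricted preemption.
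\item Ramakrishna, Harlev and Scully \cite{RHS} treat the unshifted empirical index, for arbitrary size distributions. They show that an approximately correct \emph{tail} is enough to obtain a good policy. Their proof rests on two new extensions of the WINE queueing identity.
\end{itemize}
For a finite set of jobs without arrivals, robustness to errors in the tails is studied in \cite{MNPZ}.

We ask instead for which objective the learned policy is exactly optimal. The definition of the learned index can be read as a recursion satisfied by the empirical tail. Running that recursion with the true service times produces a holding cost, for which the learned index is the Gittins index of the true queue. This cost is close to $1$ by induction, and the result follows.

The insight that tails suffice is due to \cite{RHS}. Recovering costs from indices is classical: our recursion is a form of Weber's prevailing charges \cite{Weber}, and it reverses the adaptive greedy algorithm of \cite{Klimov,BNM}. What we add is its use to reduce the learning problem to the optimality theorem itself.

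\section{Problem description}

Jobs arrive at the times of a Poisson process of rate $\lambda$. Their sizes are independent copies of a variable $X\in(0,1]$ with distribution function $F$ and tail $\bar F=1-F$. The load $\rho=\lambda\E(X)$ is less than $1$. The \emph{age} of a job is the service it has received. The active job may be interrupted only when its age belongs to a \emph{preemption set} $P\subseteq[0,1)$, which contains $0$. A \emph{priority policy} with index function $u$ serves a job with largest $u(\text{age})$ whenever it is free to choose.

We write $T$ for the stationary response time, and $K$ for a bound on $\E(T)$ valid for all work-conserving policies. Since a job leaves by the end of its busy period, $K$ can be taken finite.

\begin{definition}[Gittins index]
For a distribution function $\Phi$ on $(0,1]$ and $a\in P$, let
\[
R_\Phi(a,y)=\frac{\bar\Phi(a)-\bar\Phi(y)}{\int_a^y\bar\Phi},
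\qquad
\nu^P_\Phi(a)=\sup_{y\in P\cup\{1\},\ y>a}R_\Phi(a,y),
\]
with $\nu^P_\Phi(a)=+\infty$ if $\bar\Phi(a)=0$. For $P=[0,1)$ we write $\nu_\Phi$.
\end{definition}

We use one result from scheduling theory. It is the theorem that \cite{GGO} quotes for the optimality of Gittins, and it concerns only exact indices of a known distribution.

\begin{gittins}[{\cite[Definition IV.2 and Theorem V.1]{SH}}]
Let each job of age $a$ cost $h(a)>0$ per unit of time, and put $H=h\bar F$, with $H(1)=0$. Every priority policy with preemption set $P$ and index
\begin{equation}\label{eq:hindex}
a\longmapsto\sup_{y\in P\cup\{1\},\ y>a}\frac{H(a)-H(y)}{\int_a^y\bar F}
\end{equation}
minimizes the mean cost per unit of time among the non-clairvoyant policies with preemption set $P$.
\end{gittins}

We apply it only to bounded, piecewise continuous $h$, with $P$ finite or an interval. For $h=1$ it says, by Little's law, that $\nu_F^P$ minimizes the mean response time. We denote this minimum by $\E(\TG^P)$, and by $\E(\TG)$ when $P=[0,1)$.

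\subsection{Contribution and positioning}

We prove both theorems of \cite{GGO}. Theorem~\ref{th:grid} is the finite-sample bound for the preemption set
\[
P^{\Delta,\epsilon}=\{i/\Delta:\ i\in\N,\ i/\Delta<1-\epsilon\},
\]
where $\Delta\geq1$ is an integer and $0<\epsilon<1$. As in \cite[Section 2.1]{GGO}, the benchmark has the same preemption set. Theorem~\ref{th:full} is asymptotic optimality when preemption is always allowed. Both come from Lemma~\ref{lem:key}.

One point of the first theorem needs repair. In \cite{GGO} the supremum defining the index ranges over all ages, including those at which a job cannot be stopped. With that index the bound is false for large $\epsilon$ (Section~\ref{sec:example}). We prove it for that index when $\epsilon$ is small, and for every $\epsilon$ when the supremum respects the preemption set.

\section{Discretization and shifted samples}

We call the multiples of $1/\Delta$ \emph{grid points} and the intervals $[i/\Delta,(i+1)/\Delta)$ \emph{cells}. The largest grid point not exceeding $t$ is $\fl t$.

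Let $\widehat F_n$ be the empirical distribution function of the sample, which is independent of the queue. Rounding each sampled size up to the grid gives the distribution function
\[
G(t)=\widehat F_n(\fl t).
\]
The \emph{shifted empirical index} is $\nu_G$ (written $\widehat{\nu_{n,\Delta}}$ in \cite{GGO}), or $\nu^P_G$ for the preemption set $P$. Since $G$ is constant on cells, $R_G(a,y)$ is either zero or at most $R_G(a,\fl y)$. So for the sets $P$ used below, only grid points $y$ matter in the supremum.

\begin{assumption}\label{ass}
The size $X$ has a density $f$ on $[0,1]$ with $0<\ell\leq f\leq L$.
\end{assumption}

Let $D_n=\sup_t|\widehat F_n(t)-F(t)|$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\pr(D_n>\delta)\leq2e^{-2n\delta^2}$ for all $\delta>0$. From $f\leq L$ we get
\begin{equation}\label{eq:error}
-D_n\leq\bar G(t)-\bar F(t)\leq D_n+L\,(t-\fl t).
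\end{equation}
From $f\geq\ell$ we get $\bar F(t)\geq\ell(1-t)$. Hence, for $a\leq1-\epsilon$ and $a<y\leq1$,
\begin{equation}\label{eq:lower}
\bar F(a)\geq\ell\epsilon,\qquad\frac1{y-a}\int_a^y\bar F\geq\frac{\ell\epsilon}2 .
\end{equation}

\section{Exactness of the shifted empirical index}

In this section the sample is fixed. The first lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
Let $P$ be $P^{\Delta,\epsilon}$ or $[0,1-\epsilon]$, and let $S$ consist of $1$ and the grid points of $P$. Suppose that positive constants $c_1,C_1,c_2,C_2$ satisfy
\[
c_1\leq\frac{\bar G(a)}{\bar F(a)}\leq C_1,\qquad
c_2\leq\frac{\int_a^y\bar G}{\int_a^y\bar F}\leq C_2
\qquad(a\in P,\ y\in S,\ y>a).
\]
Then every priority policy with index $\nu_G^P$ and preemption set $P$ satisfies
\[
\E(T)\leq\frac{C_1C_2}{c_1c_2}\,\E(\TG^P).
\]
\end{lemma}

\begin{proof}
Write $u=\nu_G^P$. Clearing denominators in $u(a)=\max_{y\in S,\,y>a}R_G(a,y)$ gives
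\begin{equation}\label{eq:recG}
\bar G(a)=\min_{y\in S,\ y>a}\Big\{u(a)\int_a^y\bar G+\bar G(y)\Big\}\qquad(a\in P).
\end{equation}
Define $H$ by the same recursion with the true tail in the integral: $H(1)=0$ and
\begin{equation}\label{eq:recH}
H(a)=\min_{y\in S,\ y>a}\Big\{u(a)\int_a^y\bar F+H(y)\Big\}\qquad(a\in P).
\end{equation}
Take as holding cost $h=H/\bar F$ on $P$, and $h=h(0)$ elsewhere.

\emph{The cost is almost constant.} Compare \eqref{eq:recG} and \eqref{eq:recH} term by term. Backward induction over the finite set $S$ gives $\bar G/C_2\leq H\leq\bar G/c_2$ on $S$, and one more step gives it on $P$. Thus $c_1/C_2\leq h\leq C_1/c_2$.

\emph{The index $u$ is exact for this cost.} Equation \eqref{eq:recH} says that
\begin{equation}\label{eq:exact}
H(a)-H(y)\leq u(a)\int_a^y\bar F
\end{equation}
for all $y\in S$ beyond $a$, with equality for one of them. For $P=P^{\Delta,\epsilon}$ we have $S=P\cup\{1\}$, so $u$ is the index \eqref{eq:hindex}.

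For $P=[0,1-\epsilon]$ we must also check \eqref{eq:exact} when $y\in P\setminus S$. Let $z\in S$ attain the minimum in \eqref{eq:recH} at $y$. The inequality to prove is then
\[
H(a)\leq u(a)\int_a^y\bar F+u(y)\int_y^z\bar F+H(z).
\]
If $u(y)\geq u(a)$, it follows from \eqref{eq:recH}. Suppose $u(y)<u(a)$. The function $u$ is nondecreasing on each cell, because the numerators of the ratios $R_G$ are constant there and their denominators decrease. Hence $x=\fl y$ satisfies $x>a$ and $u(x)\leq u(y)<u(a)$. The right side is therefore at least $u(a)\int_a^x\bar F+u(x)\int_x^z\bar F+H(z)$. This is at least $H(a)$, by \eqref{eq:recH} at $x$ and at $a$.

\emph{Conclusion.} By the optimality theorem, the policy with index $u$ has a mean $h$-cost no larger than that of the policy with index $\nu_F^P$. By Little's law, the first cost is at least $(c_1/C_2)\lambda\E(T)$ and the second is at most $(C_1/c_2)\lambda\E(\TG^P)$.
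\end{proof}

The second lemma says that, for small $\epsilon$, forbidding preemption after age $1-\epsilon$ changes nothing. For the true distribution this is observed in \cite[Section 5.2]{GGO}.

\begin{lemma}\label{lem:old}
Let $\Phi$ be a distribution function on $(0,1]$ with $\Phi(t)\leq Mt$ for all $t\geq0$, and let $\epsilon<1/(2M)$. In each of the following cases, a priority policy with index $\nu_\Phi$ is also a priority policy with index $\nu_\Phi^P$ and preemption set $P$:
\begin{itemize}
\item[(a)] it may preempt at every age, and $P=[0,1-\epsilon]$;
\item[(b)] its preemption set is $P=P^{\Delta,\epsilon}$, and $\Phi$ is carried by the grid.
\end{itemize}
\end{lemma}

\begin{proof}
If $p=\Phi(y)$, then $y\geq p/M$ and $\int_0^y\bar\Phi\geq\int_0^{p/M}(1-Mt)\,dt\geq p/(2M)$. So $\nu_\Phi(0)\leq2M<1/\epsilon$. A job starts to wait either on arrival or when it is displaced by a job whose index is at least as large. Hence no waiting job ever has an index above $\nu_\Phi(0)$.

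For $y\geq1-\epsilon$ we have $\bar\Phi(y)\geq\epsilon^{-1}\int_y^1\bar\Phi$. This gives $\nu_\Phi(y)\geq1/\epsilon$, so no job is preempted at age $y$. It also gives $R_\Phi(a,1)\geq\min\{R_\Phi(a,y),1/\epsilon\}$ for $a<y$. In both cases it follows that
\[
\min(\nu_\Phi,1/\epsilon)=\min(\nu^P_\Phi,1/\epsilon)\quad\text{on }P.
\]
Replacing $\nu_\Phi$ by $\nu_\Phi^P$ thus alters only values that are, and remain, at least $1/\epsilon$. These exceed the index of every waiting job, so no decision changes.
\end{proof}

\section{The shifted empirical Gittins policy}

From now on, expectations also average over the sample.

\subsection{Performance with preemption on the grid}

\begin{theorem}\label{th:grid}
Under Assumption~\ref{ass}, let $P=P^{\Delta,\epsilon}$ and suppose that $\beta:=L/(\Delta\ell\epsilon)<1$. For every $n$, the priority policy with index $\nu_G^P$ and preemption set $P$ satisfies
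\[
\E(T)\leq\Big(\frac{1+\beta}{1-\beta}\Big)^2\,\E(\TG^P)+2\exp\Big(-\frac{nL^2}{2\Delta^2}\Big)K.
\]
If $\epsilon<1/(3L)$, the same bound holds with the index $\nu_G$.
\end{theorem}

\begin{proof}
The event $D_n>L/(2\Delta)$ has probability at most $2\exp(-nL^2/(2\Delta^2))$, and on it we use the bound $K$. Suppose now that $D_n\leq L/(2\Delta)$.

By \eqref{eq:error}, $|\bar G-\bar F|\leq L/(2\Delta)$ at grid points, and the average of $\bar G-\bar F$ over any cell lies between $-L/(2\Delta)$ and $L/\Delta$. Dividing by the bounds \eqref{eq:lower}, we may apply Lemma~\ref{lem:key} with
\[
c_1=1-\beta/2,\qquad C_1=1+\beta/2,\qquad c_2=1-\beta,\qquad C_2=1+2\beta .
\]
Since $C_1/c_1\leq1/(1-\beta)$ and $C_2\leq(1+\beta)^2$, this proves the first claim.

For the second, $G(t)=0$ if $t<1/\Delta$, and $G(t)\leq Lt+L/(2\Delta)\leq\frac32Lt$ otherwise. So Lemma~\ref{lem:old}(b) applies with $M=\frac32L$.
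\end{proof}

To recover the form given in \cite{GGO}, we fix how its constants are read. There $f\geq\ell$ is $L$-Lipschitz on $[0,1]$, and $f\leq L$ is deduced from this. The sharp consequence is $f\leq1+L/2$, so the deduction is valid exactly when $L\geq2$. We adopt this normalization, under which Assumption~\ref{ass} holds. We also read the factor $\exp(-2n\alpha)$ in Theorem~1 of \cite{GGO} as the $\exp(-2n^\alpha)$ of its Lemma~4. The condition $\beta<1$ is implicit in the formula for $\gamma_n$ below.

\begin{corollary}[{\cite[Theorem 1]{GGO}}]\label{cor}
In Theorem~\ref{th:grid}, let $L\geq2$, $0<\alpha<1/2$ and $n\geq\Delta^{2+4\alpha}$. Then $\E(T)\leq\gamma_n^2\,\E(\TG^P)+p_nK$, where
\[
\gamma_n=\frac{1+n^{-\alpha(1-2\alpha)}/\ell}{1-n^{-\alpha(1-2\alpha)}/L}\cdot\frac{1+\beta}{1-\beta},
\qquad p_n=2\Delta\exp(-2n^\alpha).
\]
\end{corollary}

\begin{proof}
The first factor of $\gamma_n$ exceeds $1$, and $nL^2/(2\Delta^2)\geq2n^{2\alpha/(1+2\alpha)}\geq2n^\alpha$.
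\end{proof}

So the first factor of $\gamma_n$ and the factor $\Delta$ in $p_n$ can both be dropped. If $f\leq L<2$, the same computation gives the corollary as soon as $n^{\alpha(1-2\alpha)}\geq16$.

\subsection{Preemption at every age}

Here we use one more fact about empirical distributions, due to Daniels \cite{Daniels} (see \cite[Section 9.1]{SW}): for continuous $F$ and $c>1$, the probability that $\widehat F_n(t)\leq cF(t)$ for all $t$ equals $1-1/c$.

\begin{theorem}\label{th:full}
Under Assumption~\ref{ass}, let preemption be allowed at every age, and let $\Delta\to\infty$ at any rate as $n\to\infty$. Then the priority policy with index $\nu_G$ satisfies $\E(T)\to\E(\TG)$.
\end{theorem}

\begin{proof}
Fix $c>1$ and $0<\kappa<1$. Put $\epsilon=1/(3cL)$ and $P=[0,1-\epsilon]$. With probability $1-1/c-o(1)$, we have both
\[
\widehat F_n\leq cF\qquad\text{and}\qquad D_n+L/\Delta\leq\kappa\ell\epsilon/2 .
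\]
On this event $G(t)\leq cLt$. By Lemma~\ref{lem:old}(a), our policy is then a priority policy with index $\nu_G^P$ and preemption set $P$. The same lemma applied to $F$ gives $\E(\TG^P)=\E(\TG)$. By \eqref{eq:error} and \eqref{eq:lower}, Lemma~\ref{lem:key} applies with $c_1=c_2=1-\kappa$ and $C_1=C_2=1+\kappa$. Therefore
\[
\limsup_{n\to\infty}\E(T)\leq\Big(\frac{1+\kappa}{1-\kappa}\Big)^2\E(\TG)+\frac Kc .
\]
Let $\kappa\to0$ and $c\to\infty$. The inequality $\E(T)\geq\E(\TG)$ holds by optimality.
\end{proof}

Theorem~2 of \cite{GGO} is the case $\Delta=n^{2/(1+8\alpha)}$, rounded to an integer.

\section{Comparison of the two indices}\label{sec:example}

This section is not used above. It shows that the bound of Corollary~\ref{cor} can fail for the index $\nu_G$ when $\epsilon$ is large.

Take $\epsilon=1/2$ and $\Delta$ a multiple of $4$, and write $w(a)=\E(X-a\mid X>a)$. Choose a positive Lipschitz density whose hazard rate increases strictly from $8$ to $9$ on $[0,1/2]$. Place most of the remaining mass near $1$, so that $w(1/2)\geq2/5$.

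\emph{Preemption helps.} For $a<y$, the number $w(a)$ is a convex combination of $1/R_F(a,y)$ and $w(y)$, with weight $\bar F(y)/\bar F(a)$ on the latter. Hence
\[
w(1/4)\geq\tfrac19+e^{-9/4}\big(\tfrac25-\tfrac19\big)>\tfrac18>1/R_F(0,1/4),
\]
and so $w(1/4)>w(0)$. Consider the policy that preempts only at age $1/4$, in favor of new jobs. Let $Q_0$ and $Q_{1/4}>0$ be its mean numbers of waiting jobs of ages $0$ and $1/4$. Let $Q$ be the mean number waiting under a non-preemptive policy. The mean work held by waiting jobs is the same for all work-conserving policies, so $w(0)Q_0+w(1/4)Q_{1/4}=w(0)Q$. Thus $Q_0+Q_{1/4}<Q$. Non-preemptive policies therefore miss $\E(\TG^P)$ by a factor bounded away from $1$, uniformly in $\Delta$.

\emph{The index $\nu_G$ does not preempt.} Fix $\Delta$ and let $n\to\infty$. With probability tending to $1$, the ratios $R_G(i/\Delta,(i+1)/\Delta)$ increase strictly over $[0,1/2]$, as their limits do. Between grid points, $R_G$ is a weighted average of such ratios. So $R_G(0,y)$ is maximized at some $y\geq1/2$. For $a\in P^{\Delta,\epsilon}\setminus\{0\}$ we have $R_G(0,a)<R_G(0,y)$, whence
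\[
\nu_G(a)\geq R_G(a,y)>R_G(0,y)=\nu_G(0).
\]
The policy is then non-preemptive. Since $p_n\to0$ and $\gamma_n\to(1+\beta)/(1-\beta)$, the bound fails for large $\Delta$ and $n$.

\begin{thebibliography}{99}

\bibitem{BNM} D.~Bertsimas and J.~Ni\~no-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Mathematics of Operations Research}, 21:257--306, 1996.

\bibitem{Daniels} H.~E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proceedings of the Royal Society of London A}, 183:405--435, 1945.

\bibitem{GGO} N.~Gast, B.~Gaujal and A.~Obrecht. Scheduling jobs with unknown size distribution in a M/G/1 queue: the shifted empirical Gittins. arXiv:2606.24703, 2026.

\bibitem{Klimov} G.~P. Klimov. Time-sharing service systems. I. \emph{Theory of Probability and its Applications}, 19:532--551, 1974.

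\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem{MNPZ} B.~Moseley, H.~Newman, K.~Pruhs and R.~Zhou. Robust Gittins for stochastic scheduling. arXiv:2504.10743, 2025.

\bibitem{RHS} S.~Ramakrishna, A.~Harlev and Z.~Scully. Empirical Gittins for data-driven M/G/1 scheduling with arbitrary job size distributions. \emph{ACM SIGMETRICS}, 2026.

\bibitem{Thesis} Z.~Scully. \emph{A New Toolbox for Scheduling Theory}. PhD thesis, Carnegie Mellon University, 2022.

\bibitem{SH} Z.~Scully and M.~Harchol-Balter. The Gittins policy in the M/G/1 queue. \emph{WiOpt}, 2021. Extended and revised version, arXiv:2111.10703.

\bibitem{SvK} Z.~Scully and L.~van Kreveld. When does the Gittins policy have asymptotically optimal response time tail in the M/G/1? \emph{Operations Research}, 2024. arXiv:2110.06326.

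\bibitem{SW} G.~R. Shorack and J.~A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

\bibitem{Weber} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2:1024--1033, 1992.

\end{thebibliography}

\end{document}
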